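\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\A}{\mathcal A}
\newcommand{\G}{\mathcal G}
\newcommand{\Sub}{\mathcal S}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\thor}{\widehat\theta^{or}}
\newcommand{\psor}{\widehat\psi^{or}}

\title{\bf A Short Proof of the Oracle Property for Clustered Distributed Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When clients can share only summary statistics, the integrative clustered
regression method of Chen, Zhang, Ma and Fang estimates their models, selects
variables, and groups the clients in a single optimization. Its main guarantee
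is that the oracle estimator is a strict local minimizer with probability
tending to one. In this article, we give a short, self-contained proof. One
deterministic inequality treats both penalties, and one gradient bound gives
both of the original theorems. The perturbation analysis of inverse Hessians
disappears, together with the irrepresentability constant that it was designed
to control. The original hypotheses need two corrections: the signal conditions
need a margin, and the sparsity tuning parameter must exceed the noise level
even for orthogonal designs. The original proof uses both, and we show by
counterexamples that the statements are false without them. With these
corrections, we obtain all the original conclusions and rates, under weaker
requirements on the tuning parameters.
\end{abstract}

\section{Introduction}

Multi-source studies often have to be carried out without moving raw data. In a
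one-shot analysis, each client reports a local estimate, a gradient and a
Hessian, from which a server builds a quadratic surrogate of the pooled loss
\citep{cai}. For clients that fall into unknown clusters, \citet{chen} proposed
integrative clustered regression (ICR), which adds to the surrogate a concave
group penalty and a concave pairwise fusion penalty. Their main result has two
parts. Theorem~1 gives the rate of the oracle estimator and shows that it is a
strict local minimizer when the clusters are known. Theorem~2 shows that it
remains one when they are unknown. A journal version appeared as
\citet{chen24}; all our comparisons and equation numbers refer to the 2022
version.

The original proof has two long stages. The first verifies optimality
conditions for the cluster-level coefficients. It inverts the pooled Hessians
and carries an irrepresentability bound from the population to the sample. The
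second follows \citet{ma} and passes from an arbitrary point to a sparse point
and then to a clustered point. It works in two neighborhoods, controls six
expansion terms, and bounds the gradient again under a further condition on the
tuning parameter. We know of no proof for ICR other than that of its authors.
Later recovery results concern other estimators, based for example on row-wise
fusion \citep{zhou}, adaptively weighted fusion \citep{cm}, or convex
coordinatewise fusion \citep{li}.

In this article, we remove most of these steps. First, the penalties are
locally constant along the subspace of correctly sparse and correctly clustered
matrices, and they grow linearly away from it. One orthogonal projection
therefore reduces local optimality to conditions at a single point. Second, the
estimation error enters the gradient only through Hessian blocks of bounded
operator norm. The estimation rate itself controls this contribution, so that
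no inverse Hessian has to be analyzed. Third, we bound each row of the score in
Euclidean norm instead of entry by entry. With $K$ clients and $p$ covariates,
this replaces $K\log p$ by $K+\log p$. The resulting client-level bound is
sharp enough for the known-cluster problem too, and the two theorems share one
proof.

The ingredients have well-known antecedents. Comparing a point with its
projection is the exact penalty principle \citep[Proposition~2.4.3]{clarke},
and is used for concave penalties by \citet{fanlv}, \citet{ke} and \citet{ma}.
\citet{fxz} reduce oracle properties to gradient and signal conditions at the
oracle estimator, and \citet{loh} show that concave penalties can dispense with
incoherence. Row bounds of order $K+\log p$ are familiar in multi-task
regression \citep{lounici,obozinski}. Our Taylor bound for the surrogate and
our basic inequality for the rate follow \citet{cai} and \citet{chen}. None of
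these results is invoked in the proof, which quotes only a textbook bound for
sub-Gaussian sums.

Section~2 describes the estimator. Section~3 states the theorems and compares
them with the original ones. Section~4 shows that the corrections cannot be
omitted, and Section~5 concludes. The complete proof is in Appendix~A.

\section{Methods}

There are $K$ independent clients. Client $k$ holds $n_k$ observations
$(x_i^{(k)},y_i^{(k)})$, where $x_i^{(k)}\in\R^p$ has first coordinate $1$, and
$X^{(k)}$ is its design matrix. Put $N=\sum_kn_k$, $n=N/K$ and $w_k=n_k/N$. For
a loss $f(a,y)$, with primes denoting derivatives in $a$, the local gradient
and Hessian at $\beta\in\R^p$ are
\[
g^{(k)}(\beta)=\frac1{n_k}\sum_i f'(x_i^{(k)\top}\beta,y_i^{(k)})\,x_i^{(k)},
\qquad
V^{(k)}(\beta)=\frac1{n_k}\sum_i f''(x_i^{(k)\top}\beta,y_i^{(k)})\,
x_i^{(k)}x_i^{(k)\top}.
\]
Given a local estimator $\widetilde\theta^{(k)}$, let
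$\widetilde V^{(k)}=V^{(k)}(\widetilde\theta^{(k)})$ and
$\widetilde\zeta^{(k)}=\widetilde V^{(k)}\widetilde\theta^{(k)}
-g^{(k)}(\widetilde\theta^{(k)})$. For $\theta\in\R^{p\times K}$, with columns
$\theta^{(k)}$ and rows $\theta_j$, the surrogate loss is
\[
\ell(\theta)=\sum_{k=1}^Kw_k\Big(\theta^{(k)\top}\widetilde V^{(k)}\theta^{(k)}
-2\theta^{(k)\top}\widetilde\zeta^{(k)}\Big).
\]
Adding the group penalty and then the fusion penalty gives
\[
\mathcal L(\theta)=\ell(\theta)+\sum_{j=2}^pp_\tau(\|\theta_j\|_2,\lambda_1),
\qquad
\mathcal Q(\theta)=\mathcal L(\theta)
+\sum_{k<k'}p_\tau(\|\theta^{(k)}-\theta^{(k')}\|_2,\lambda_2).
\]
The function $\mathcal Q$ is the ICR objective.

\section{Theoretical Properties}

\subsection{Notations and Definitions}

For matrices, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ are the
operator, Frobenius and largest-entry norms, and $\langle\cdot,\cdot\rangle$ is
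the Frobenius inner product. A subscript set selects rows, and a second one
selects columns. The sub-Gaussian norm is
$\|\xi\|_{\psi_2}=\sup_{s\ge1}s^{-1/2}(\E|\xi|^s)^{1/s}$. Limits are taken as
$N\to\infty$, and $a\gg b$ means $a/b\to+\infty$. Constants depend on neither
$N$ nor $k$.

The clients are partitioned into clusters $\G^{(1)},\dots,\G^{(M)}$, whose
smallest and largest sizes are $G_{\min}$ and $G_{\max}$. Write $k\sim k'$ for
clients in the same cluster, and let $N_{\min}=\min_m\sum_{k\in\G^{(m)}}n_k$.
Let $\mathcal M_\G$ be the space of matrices with $\theta^{(k)}=\theta^{(k')}$
whenever $k\sim k'$. Keeping one column per cluster identifies
$\theta\in\mathcal M_\G$ with $\psi\in\R^{p\times M}$, and
$\|\psi\|_F\le G_{\min}^{-1/2}\|\theta\|_F$. Under this identification, the
known-cluster objective is $\mathcal L^\G(\psi)=\mathcal L(\theta)$.

The true coefficient matrix $\theta^*\in\mathcal M_\G$, identified with
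$\psi^*$, solves the population score equations
$\E g^{(k)}(\theta^{*(k)})=0$. Its nonzero rows are indexed by
$\A=\{1,\dots,q\}$. Set
\[
\Sigma^{(k)}=\E V^{(k)}(\theta^{*(k)}),\qquad
d_1=\min_{j\in\A}\|\psi_j^*\|_2,\qquad
d_2=\min_{m\ne m'}\|\psi^{*(m)}-\psi^{*(m')}\|_2,
\]
with $d_2=\infty$ if $M=1$. Let $\Pi$ be the orthogonal projection onto
\[
\Sub=\{\theta\in\mathcal M_\G:\theta_{\A^c}=0\}.
\]
It averages the rows in $\A$ within clusters and sets the other rows to zero.
The oracle estimator $\thor$, identified with $\psor$, is the minimizer of
$\ell$ on $\Sub$. We show that it exists and is unique with probability tending
to one; off that event, set it to zero.

\subsection{Asymptotic Properties}

We work under the conditions of \citet{chen}: $n_k\asymp n$ uniformly in $k$,
and the following.
\begin{enumerate}[(C1)]
\item Within each client the observations are i.i.d., with
$\|x_i^{(k)}\|_\infty\le C_x$ and $\E(v^\top x_i^{(k)})^2\le C_x$ for
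$\|v\|_2\le1$.
\item $\|f'(x_i^{(k)\top}\theta^{*(k)},y_i^{(k)})\|_{\psi_2}\le\kappa_x$.
\item The eigenvalues of $\Sigma^{(k)}_{\A\A}$ lie in $[C_{\min},C_{\max}]$,
where $C_{\min}>0$.
\item $|f''(x_i^{(k)\top}\beta,y_i^{(k)})|\le C_L$ for $\beta$ in a ball of
radius $o(1)$ about $\theta^{*(k)}$, and $f''(\cdot,y)$ is $C_L$-Lipschitz for
every $y$.
\item $\max_k\|\widetilde\theta^{(k)}-\theta^{*(k)}\|_2\asymp\epsilon_N
=O_p(\sqrt{q\log p/n})$, where
\[
\epsilon_N=\max_kn_k^{-1/2}\|X^{(k)}(\widetilde\theta^{(k)}-\theta^{*(k)})\|_2.
\]
\item The function $p_\tau(\cdot,\lambda)$ is nondecreasing, concave and
piecewise continuously differentiable on $[0,\infty)$. It is constant on
$[\tau\lambda,\infty)$, with $p_\tau(0,\lambda)=0$ and
$p_\tau'(0+,\lambda)=\lambda$.
\item $(G_{\max}/G_{\min})^2q^4\log p\ll n$ and $K\ll p$.
\end{enumerate}
From the first part of (C7) we use only $q^3\log p\ll n$. The loss need not be
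convex. Our results are expressed through the single rate
\[
r_N=\sqrt{\frac{qM}{N}}+\frac{q^{3/2}\log p}{n}.
\]

\begin{thm}\label{t1}
Assume (C1)--(C7), and let
\begin{equation}\label{h1}
\lambda_1\gg r_N+\sqrt{\frac{\log p}{KN}},\qquad
G_{\min}^{1/2}d_1-\tau\lambda_1\gg K^{1/2}r_N.
\end{equation}
With probability tending to one, $\psor$ is a strict local minimizer of
$\mathcal L^\G$ whose nonzero rows are exactly those in $\A$. Moreover,
\begin{equation}\label{rate}
\|\thor-\theta^*\|_F=O_p(K^{1/2}r_N),\qquad
\|\psor-\psi^*\|_F=O_p\big((K/G_{\min})^{1/2}r_N\big).
\end{equation}
\end{thm}

\begin{thm}\label{t2}
In addition to the assumptions of Theorem~\ref{t1}, let
\begin{equation}\label{h2}
\lambda_2\gg r_N,\qquad d_2-\tau\lambda_2\gg(K/G_{\min})^{1/2}r_N.
\end{equation}
With probability tending to one, $\thor$ is a strict local minimizer of
$\mathcal Q$ on $\R^{p\times K}$, and two of its columns coincide exactly when
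the clients belong to the same cluster.
\end{thm}

For comparison, \citet{chen} use the irrepresentability constant
$\varphi_{\max}$, the largest absolute row sum among the matrices
$\Sigma^{(k)}_{\A^c\A}(\Sigma^{(k)}_{\A\A})^{-1}$, and the rates
\begin{align*}
r_{1N}&=\sqrt{\frac{Kq}{G_{\min}N_{\min}}}
+\frac{G_{\max}M^{1/2}q^{3/2}\log p}{N_{\min}},\\
r_{2N}&=\sqrt{\frac{G_{\max}M\log p}{G_{\min}KN}}
+\frac{G_{\max}M^{1/2}q\log p}{G_{\min}^{1/2}N}.
\end{align*}
Their Theorem~1 assumes \eqref{o1}, and their Theorem~2 adds \eqref{o2}:
\begin{gather}
\lambda_1\gg G_{\max}^{1/2}r_{1N}+\varphi_{\max}r_{2N},\qquad
G_{\min}^{1/2}d_1>\tau\lambda_1,\qquad r_{1N}=o(1);\label{o1}\\
\lambda_2\gg G_{\max}^{1/2}r_{1N},\qquad d_2>\tau\lambda_2,\qquad
\lambda_1\gg\varphi_{\max}\sqrt{\log p/N}.\label{o2}
\end{gather}

\begin{rem}\label{fix}
Taken literally, these hypotheses do not imply the conclusions (Section~4). The
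original proof uses them in the following corrected form.
\begin{enumerate}[(i)]
\item In \eqref{o1}, $\varphi_{\max}$ is replaced by $1+\varphi_{\max}$. The
term $1$ is present in their (A.20) and is dropped afterwards. This changes
nothing if $\varphi_{\max}$ is bounded away from zero.
\item The signal conditions hold with a margin: for every fixed $C$ and all
large $N$,
\[
G_{\min}^{1/2}(d_1-Cr_{1N})>\tau\lambda_1\ \text{ in \eqref{o1}},\qquad
d_2-2CG_{\max}^{1/2}r_{1N}>\tau\lambda_2\ \text{ in \eqref{o2}}.
\]
These are the inequalities used after their (A.17) and in their (A.30), where
$C$ is the constant of an $O_p$ bound. They are automatic if the signals exceed
$\tau\lambda_1$ and $\tau\lambda_2$ by any fixed factor greater than one.
\end{enumerate}
\end{rem}

Since $N_{\min}\asymp G_{\min}n$ and $M\le K/G_{\min}\le MG_{\max}/G_{\min}$,
a term-by-term comparison gives
\[
r_N\le(K/G_{\min})^{1/2}r_N
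=\sqrt{\frac{qM}{G_{\min}n}}+\sqrt{\frac K{G_{\min}}}\,\frac{q^{3/2}\log p}{n}
=O(r_{1N}),\qquad
\sqrt{\frac{\log p}{KN}}\le r_{2N}.
\]
Thus the corrected \eqref{o1} implies \eqref{h1}, and the corrected \eqref{o2}
implies \eqref{h2}. We recover Theorem~1, Corollary~1 and Theorem~2 of
\citet{chen}.

\begin{cor}
Assume (C1)--(C7), and read \eqref{o1} and \eqref{o2} as in Remark~\ref{fix}.
Under \eqref{o1},
\[
\|\psor-\psi^*\|_F=O_p(r_{1N}),\qquad
\|\thor-\theta^*\|_F=O_p(G_{\max}^{1/2}r_{1N}),
\]
both estimators vanish outside $\A$, and with probability tending to one they
are strict local minimizers of $\mathcal L^\G$ and of $\mathcal L$ on
$\mathcal M_\G$, respectively. If \eqref{o2} also holds, then $\thor$ is a
strict local minimizer of $\mathcal Q$ with probability tending to one.
\end{cor}

The last requirement in each of \eqref{o1} and \eqref{o2} turns out to be
unnecessary.

\section{Counterexamples}

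This section justifies Remark~\ref{fix} and is not used in the proof. Each
example satisfies the literal hypotheses of the theorem that it refutes, and
violates just one of the three corrected inequalities.

Take $f(a,y)=(y-a)^2/2$, $n_k=p=n$, and fixed $K$ and $q$. Let
$y_i^{(k)}=x_i^{(k)\top}\theta^{*(k)}+\varepsilon_i^{(k)}$, where the errors
and the non-intercept covariates are independent uniform signs. The local
estimators are least squares fits on $\A$. The penalty is the minimax concave
penalty with $\tau=3$, so $p_\tau'(t,\lambda)=(\lambda-t/3)_+$. Then (C1)--(C7)
hold, $\Sigma^{(k)}=I$, $\varphi_{\max}=0$ and $r_{1N}\asymp n^{-1/2}$. Up to
an additive constant, $\ell$ is the residual sum of squares divided by $N$.

\medskip\noindent\textbf{Example 1 (noise level).}
Let $K=M=2$ and $q=1$, with intercepts $1$ and $2$. The variables
$T_j=n^{-1/2}\sum_ix_{ij}^{(1)}\varepsilon_i^{(1)}$, $2\le j\le p$, are i.i.d.\
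and asymptotically standard normal, so $\max_j|T_j|\to\infty$ in probability.
Choose $b_n\to\infty$ so slowly that $b_n\le\log n$ and
$P(\max_j|T_j|>2b_n)\to1$, and set $\lambda_1=\lambda_2=b_n/\sqrt n$. A local
minimizer of $\mathcal L^\G$ that vanishes outside $\A$ has the sample means
$\bar y^{(k)}$ as intercepts. Optimality in the other coordinates of the first
client requires
\[
\max_{j\ge2}\Big|\frac1n\sum_ix_{ij}^{(1)}
(\varepsilon_i^{(1)}-\bar\varepsilon^{(1)})\Big|\le\lambda_1.
\]
This forces $\max_j|T_j|\le b_n+\sqrt n|\bar\varepsilon^{(1)}|=b_n+O_p(1)$.
Hence the probability that such a minimizer exists tends to zero, contrary to
the literal Theorem~1.

\medskip\noindent\textbf{Example 2 (margin for $d_1$).}
Let $K=8$, $M=1$, $q=2$, $\lambda_1=n^{-1/4}$ and
$\psi^*=(1,d_1,0,\dots,0)^\top$, where $\sqrt8\,d_1=3\lambda_1+1/n$. On
$0<\sqrt8\,\psi_2<3\lambda_1$ we have
$\partial^2\mathcal L^\G/\partial\psi_2^2=2-8/3<0$, so no local minimizer lies
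there. The minimizer promised by the literal Theorem~1 has
$\psi_2=d_1+O_p(n^{-1/2})$, and so must satisfy
$\sqrt8\,\psi_2\ge3\lambda_1$ with probability tending to one. The penalty has
zero derivative in that range, so the minimizer is the pooled least squares fit
on $\A$. By the central limit theorem, that fit satisfies the inequality with
probability tending to $1/2$, a contradiction.

\medskip\noindent\textbf{Example 3 (margin for $d_2$).}
Let $K=M=2$, $q=1$ and $\lambda_1=\lambda_2=n^{-1/4}$, with intercepts $1$ and
$1+3\lambda_2+1/n$. The oracle intercepts are the sample means, and
$P(0<\bar y^{(2)}-\bar y^{(1)}<3\lambda_2)\to1/2$. On this event, the
derivative at $\thor$ in the second intercept is zero for $\mathcal L$ and
positive for the fusion penalty. Thus $\thor$ is not a local minimizer of
$\mathcal Q$, contrary to the literal Theorem~2.

\section{Conclusion}

The oracle property of ICR follows from curvature on one subspace and a
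gradient bound at one point. This view joins the known-cluster and
unknown-cluster results, removes the irrepresentability constant, and shows
where the signal margins are needed. Like the original result, ours identifies
a local minimizer. It does not assert that this minimizer is global or that a
particular algorithm finds it.

\section*{Appendix A}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

We prove a deterministic lemma, a probabilistic lemma, and then the two
theorems together.

\begin{lem}\label{det}
Assume (C6). Let $\widehat\theta$ be the unique minimizer of $\ell$ on $\Sub$,
and put $D=\nabla\ell(\widehat\theta)$.
\begin{enumerate}[(a)]
\item If $\|\widehat\theta_j\|_2>\tau\lambda_1$ for $j\in\A$ and
$\|D_j\|_2<\lambda_1$ for $j\notin\A$, then $\widehat\theta$ is a strict local
minimizer of $\mathcal L$ on $\mathcal M_\G$.
\item If also $\|\widehat\theta^{(k)}-\widehat\theta^{(k')}\|_2>\tau\lambda_2$
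for $k\not\sim k'$ and $\|D_\A\|_F<\lambda_2$, then $\widehat\theta$ is a
strict local minimizer of $\mathcal Q$ on $\R^{p\times K}$.
\end{enumerate}
\end{lem}

\begin{proof}
We begin with (b). Choose $\gamma\in(0,1)$ such that the strict bounds on $D$
hold with $\gamma\lambda_1$ and $\gamma\lambda_2$. Write $v=\theta-\Pi\theta$.
Then $v_j=\theta_j$ for $j\notin\A$, and
\[
\|v_\A\|_F\le\sum_{k<k',\,k\sim k'}\|\theta^{(k)}-\theta^{(k')}\|_2,
\]
because replacing each column of $\theta_\A$ by its cluster mean moves the
matrix no farther than replacing it by the first column of its cluster.

Let $\theta$ be close to $\widehat\theta$. The penalty terms with $j\in\A$ or
$k\not\sim k'$ stay in their constant range. Every other term vanishes at
$\widehat\theta$, and $p_\tau(t,\lambda)\ge\gamma\lambda t$ for small $t\ge0$.
Since $\ell$ is quadratic,
$\ell(\theta)-\ell(\Pi\theta)=\langle\bar D,v\rangle$ with
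$\bar D=\nabla\ell((\theta+\Pi\theta)/2)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{key}
\begin{aligned}
\mathcal Q(\theta)-\mathcal Q(\widehat\theta)\ge{}&
\big\{\ell(\Pi\theta)-\ell(\widehat\theta)\big\}
+\sum_{j\notin\A}\big(\gamma\lambda_1-\|\bar D_j\|_2\big)\|v_j\|_2\\
&+\big(\gamma\lambda_2-\|\bar D_\A\|_F\big)\|v_\A\|_F.
\end{aligned}
\end{equation}
As $\theta\to\widehat\theta$ we have $\bar D\to D$, so the coefficients in
parentheses are positive near $\widehat\theta$. The right side is then positive
unless $\Pi\theta=\widehat\theta$ and $v=0$, that is, unless
$\theta=\widehat\theta$.

For (a), take $\theta\in\mathcal M_\G$, so that $v_\A=0$. The same argument
without the fusion penalty gives \eqref{key} for $\mathcal L$, with the last
term absent.
\end{proof}

The neighborhood in Lemma~\ref{det} may depend on $N$ and on the data. This is
why random quantities need to be controlled only at the oracle estimator. Define
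a matrix $U$ and a linear map $H$, column by column, by
\[
U^{(k)}=w_k\big(\widetilde V^{(k)}\theta^{*(k)}-\widetilde\zeta^{(k)}\big),
\qquad (Hh)^{(k)}=w_k\widetilde V^{(k)}h^{(k)}.
\]
Then
\begin{equation}\label{quad}
\ell(\theta^*+h)-\ell(\theta^*)=2\langle U,h\rangle+\langle h,Hh\rangle,
\qquad \nabla\ell(\theta^*+h)=2(U+Hh).
\end{equation}

We use the following standard fact
\citep[Propositions~2.5.2 and~2.6.1]{vershynin}. If $\xi$ is a sum of $m$
independent centered variables with $\psi_2$-norms at most $\kappa$, then
$\E\exp(\xi^2/\sigma^2)\le2$ for $\sigma^2=C_0m\kappa^2$, where $C_0$ is an
absolute constant. In particular $\E\xi^2\le\sigma^2$. If all entries of an
$a\times b$ matrix $W$ satisfy this exponential bound and are independent
within each row, then Jensen's inequality gives
\begin{equation}\label{max}
\E\max_j\|W_j\|_2^2\le\sigma^2\log\sum_{j=1}^a\E e^{\|W_j\|_2^2/\sigma^2}
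\le\sigma^2\log(a2^b).
\end{equation}

\begin{lem}\label{prob}
Assume (C1)--(C5) and (C7).
\begin{enumerate}[(a)]
\item There are constants $c,C>0$ such that, with probability tending to one,
for all $h\in\Sub$ and all sets $J$ of at most $q$ rows,
\[
\langle h,Hh\rangle\ge\frac cK\|h\|_F^2,\qquad
\|(Hh)_J\|_F\le\frac CK\|h\|_F.
\]
\item We have $\|\Pi U\|_F=O_p(K^{-1/2}r_N)$, $\|U_\A\|_F=O_p(r_N)$, and
\[
\max_j\|U_j\|_2=O_p\Big(r_N+\sqrt{\log p/(KN)}\Big).
\]
\end{enumerate}
\end{lem}

\begin{proof}
(a) By (C1), the Lipschitz bound in (C4), and the Cauchy--Schwarz inequality,
\[
\|\widetilde V^{(k)}-V^{(k)}(\theta^{*(k)})\|_{\max}\le C_x^2C_L\epsilon_N.
\]
Each entry of $V^{(k)}(\theta^{*(k)})-\Sigma^{(k)}$ is an average of
independent centered variables bounded by $2C_x^2C_L$. By \eqref{max} with
$(a,b)=(Kp^2,1)$ and $K\ll p$, the largest of these entries in absolute value
is $O_p(\sqrt{\log p/n})$. Hence, by (C5) and (C7),
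\[
\max_k\max_{|J|\le q}\|\widetilde V^{(k)}_{J\A}-\Sigma^{(k)}_{J\A}\|_2
\le q\max_k\|\widetilde V^{(k)}-\Sigma^{(k)}\|_{\max}
=O_p\big(\sqrt{q^3\log p/n}\big)=o_p(1).
\]
Now $\Sigma^{(k)}_{\A\A}\succeq C_{\min}I$ by (C3), and
$\|\Sigma^{(k)}_{J\A}\|_2\le\|\Sigma^{(k)}\|_2\le C_LC_x$ by (C1) and (C4).
Both claims follow by summing over columns, since $h_{\A^c}=0$ and
$w_k\asymp1/K$.

(b) Fix a client and suppress its index on the observations. With
$a_i=x_i^\top\theta^{*(k)}$ and
$\widetilde a_i=x_i^\top\widetilde\theta^{(k)}$,
\[
U^{(k)}=\frac1N\sum_i\big\{f'(\widetilde a_i,y_i)
+f''(\widetilde a_i,y_i)(a_i-\widetilde a_i)\big\}x_i.
\]
By (C4), the expression in braces differs from $f'(a_i,y_i)$ by at most
$C_L(a_i-\widetilde a_i)^2/2$. Thus $U=Z+B$, where
\[
Z^{(k)}=\frac1N\sum_if'(a_i,y_i)x_i,\qquad
\|B\|_{\max}\le C_xC_L\epsilon_N^2\max_kw_k=O_p(q\log p/N).
\]
Each of $\|\Pi B\|_F$, $\|B_\A\|_F$ and $\max_j\|B_j\|_2$ is at most
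$\sqrt{qK}\,\|B\|_{\max}=O_p(K^{-1/2}r_N)$.

The columns of $Z$ are independent. By the score equations, (C1) and (C2), its
entries are centered and satisfy the exponential bound above with
$\sigma^2\asymp n/N^2=1/(KN)$. The normalized indicators of the sets
$\{j\}\times\G^{(m)}$, for $j\in\A$ and $m\le M$, form an orthonormal basis of
$\Sub$. Each is supported in one row, so its inner product with $Z$ has
variance at most $\sigma^2$. Together with \eqref{max} for $(a,b)=(p,K)$, this
gives
\[
\E\|\Pi Z\|_F^2\le qM\sigma^2,\qquad
\E\|Z_\A\|_F^2\le qK\sigma^2,\qquad
\E\max_j\|Z_j\|_2^2\le(K+\log p)\sigma^2.
\]
Since $1/N\le q/N\le qM/N\le r_N^2$, Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorems \ref{t1} and \ref{t2}]
On the event in Lemma~\ref{prob}(a), $\ell$ is strongly convex on $\Sub$, so
$\thor$ exists and is unique. Put $\Delta=\thor-\theta^*\in\Sub$. From
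$\ell(\thor)\le\ell(\theta^*)$ and \eqref{quad},
\[
\frac cK\|\Delta\|_F^2\le-2\langle U,\Delta\rangle
\le2\|\Pi U\|_F\|\Delta\|_F.
\]
Lemma~\ref{prob}(b) gives $\|\Delta\|_F=O_p(K^{1/2}r_N)$. As
$\|\psor-\psi^*\|_F\le G_{\min}^{-1/2}\|\Delta\|_F$, this proves \eqref{rate}.

The gradient at $\thor$ is $D=2(U+H\Delta)$. By Lemma~\ref{prob}(a),
\[
\max_{|J|\le q}\|(H\Delta)_J\|_F\le\frac CK\|\Delta\|_F=O_p(r_N).
\]
Taking $J=\{j\}$ and $J=\A$, and using Lemma~\ref{prob}(b), we obtain
\[
\max_j\|D_j\|_2=O_p\Big(r_N+\sqrt{\log p/(KN)}\Big),\qquad
\|D_\A\|_F=O_p(r_N).
\]
The triangle inequality gives
\[
\min_{j\in\A}\|\thor_j\|_2\ge G_{\min}^{1/2}d_1-\|\Delta\|_F,\qquad
\min_{k\not\sim k'}\|\widehat\theta^{or(k)}-\widehat\theta^{or(k')}\|_2
\ge d_2-2\|\psor-\psi^*\|_F.
\]
By \eqref{h1} and \eqref{rate}, the first bounds in the last two displays
verify the hypotheses of Lemma~\ref{det}(a) with probability tending to one. In
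particular, the rows in $\A$ are nonzero. This proves Theorem~\ref{t1}. By
\eqref{h2} and \eqref{rate}, the second bounds likewise verify the additional
hypotheses of Lemma~\ref{det}(b), which include the separation of distinct
clusters. This proves Theorem~\ref{t2}.
\end{proof}

\end{document}
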